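\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\def\bD{\mathbf{D}}\def\bE{\mathbf{E}}\def\bG{\mathbf{G}}
\def\bK{\mathbf{K}}\def\bM{\mathbf{M}}\def\bP{\mathbf{P}}
\def\bQ{\mathbf{Q}}\def\bu{\mathbf{u}}\def\bv{\mathbf{v}}
\def\bw{\mathbf{w}}\def\bx{\mathbf{x}}\def\by{\mathbf{y}}
\def\tr{\mathrm{T}}
\DeclareMathOperator{\sgn}{sgn}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\begin{document}
\title{A short, elementary convergence proof for unrolled half-quadratic splitting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Unrolling the Half-Quadratic Splitting (HQS) algorithm gives a deblurring network with different filters and penalties in each layer. Zhao, Li, Zhang, Monga and Eldar showed that this network converges with depth when its parameters are summable perturbations of fixed values. Their proof, like the general theory of inexact fixed-point iterations, starts from a known fixed point and needs a strengthened form of nonexpansiveness. We give a self-contained proof that needs neither. A one-line inequality confines the auxiliary variables to an explicit ball, whatever the parameters are. A limit point of least energy is then a fixed point, and ordinary nonexpansiveness makes it the limit. A rate estimate follows from the same argument.
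\end{abstract}

\section{Introduction}\label{sec:intro}
\IEEEPARstart{N}{on-blind} deconvolution asks for an image, given a noisy observation of its convolution with a known kernel. A standard approach penalizes total variation~\cite{rof} and treats the penalty by Half-Quadratic Splitting (HQS)~\cite{geman,wang}, which alternates a least-squares solve with soft-thresholding. Wang {\it et al.}~\cite{wang} prove that HQS converges when its parameters stay constant.

Gregor and LeCun~\cite{gregor} turn the steps of an iterative algorithm into trainable layers, and Li {\it et al.}~\cite{li} apply this idea to HQS. Training gives each layer its own parameters, so the result of~\cite{wang} no longer applies. Zhao {\it et al.}~\cite{zhao} restore it in a network called DECUN, whose parameters approach limiting values at a summable rate. Their main theorem~\cite[Theorem~1]{zhao} says that DECUN converges from every starting point.

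\textbf{Motivations and Contributions:}
The proof in~\cite{zhao} and the alternative through averaged operators~\cite{combettes04,liang} share one plan. They take a fixed point of the limiting layer and follow the distance from it to the iterates. Such a point must first be shown to exist. One must also show that the limiting layer \emph{strictly} reduces this distance at points that are not fixed, which is more than nonexpansiveness gives. We avoid both tasks by means of two observations:
\begin{itemize}
\item \textbf{A bound independent of the parameters:} The auxiliary variables satisfy $\|\bw^l\|\le\max\{\|\bw^0\|,\frac{\mu}{2}\|\by\|^2\}$, where $\by$ is the observation and $\mu$ the fidelity weight. Outside this ball, thresholding removes more than the least-squares solve can add.
\item \textbf{A fixed point from the iterates:} The limiting layer maps limit points to limit points, and it lowers the HQS energy of every point that it moves. It therefore cannot move a limit point of least energy.
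\end{itemize}
The resulting proof quotes no lemma of~\cite{zhao,wang} and no convergence or fixed-point theorem.

Section~\ref{sec:hqs} describes the network. Section~\ref{sec:analysis} states the results and compares the argument with earlier ones. Section~\ref{sec:examples} checks the statements on two examples, and Section~\ref{sec:conclusion} concludes. The proofs are in the appendices.

\section{HQS and Its Unrolled Form}\label{sec:hqs}
\subsection{The Half-Quadratic Energy}
Fix a blur matrix $\bK\in\mathbb{R}^{m\times n}$, an observation $\by\in\mathbb{R}^m$ and $\mu>0$. We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, and $\mathcal{N}(\cdot)$ for the null space. For a matrix $\bD\in\mathbb{R}^{N\times n}$ of stacked filters and a penalty $\beta>0$, the HQS energy is
\begin{equation}\label{eq:J}
J_{\bD,\beta}(\bu,\bw)=\frac{\mu}{2}\|\by-\bK\bu\|^2+\|\bw\|_1+\frac{\beta}{2}\|\bD\bu-\bw\|^2 .
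\end{equation}
If $\mathcal{N}(\bK)\cap\mathcal{N}(\bD)=\{\mathbf 0\}$, its minimizer over $\bu$ is the least-squares solution
\begin{equation}\label{eq:U}
U_{\bD,\beta}(\bw)=\Big(\bD^\tr\bD+\frac{\mu}{\beta}\bK^\tr\bK\Big)^{-1}\Big(\bD^\tr\bw+\frac{\mu}{\beta}\bK^\tr\by\Big).
\end{equation}
The energy is strictly convex in $\bw$. Its \emph{unique} minimizer over $\bw$ is $s_{1/\beta}(\bD\bu)$, where $s_\tau(x)=\sgn(x)\max\{|x|-\tau,0\}$ acts on each entry. One HQS step performs both minimizations:
\begin{equation}\label{eq:T}
T_{\bD,\beta}(\bw)=s_{1/\beta}\big(\bD\,U_{\bD,\beta}(\bw)\big).
\end{equation}

\subsection{The DECUN Network}
Layer $l=0,1,\dots$ of the network computes
\begin{equation}\label{eq:net}
\bu^l=U_{\bD^l,\beta^l}(\bw^l),\qquad \bw^{l+1}=s_{1/\beta^l}(\bD^l\bu^l),
\end{equation}
so $\bw^0$ determines the whole sequence. DECUN~\cite{zhao} uses the parameters
\begin{equation}\label{eq:param}
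\bD^l=\bar{\bD}+\xi_l\bE^l,\qquad \beta^l=\bar\beta+\gamma_l,
\end{equation}
with real numbers $\xi_l,\gamma_l$ and matrices $\bE^l$. The symbols $J$, $U$, $T$ without subscripts refer to the limiting pair $(\bar{\bD},\bar\beta)$. Thus $T$ is the map called $s^*\circ h^*$ in~\cite{zhao}.

\section{Convergence of the Unrolled Network}\label{sec:analysis}
\subsection{Convergence and Rate for DECUN}
\begin{assumption}\label{assump}
For $(\bD,\beta)=(\bar{\bD},\bar\beta)$ and for every $(\bD,\beta)=(\bD^l,\beta^l)$, we have $\beta>0$ and $\mathcal{N}(\bK)\cap\mathcal{N}(\bD)=\{\mathbf 0\}$.
\end{assumption}
This says that the layers and their limit are well defined, and it is the setting of~\cite{zhao}. There the null-space condition appears for $\bD^l$ in Assumption~1, and for $\bar{\bD}$ in Lemma~2 and in the matrix inverse that defines $\bu^*$. Section~\ref{ssec:null} shows that the condition on $\bar{\bD}$ cannot be dropped.

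\begin{theorem}\label{thm:main}
(Convergence~\cite[Theorem~1]{zhao}) Let Assumption~\ref{assump} hold. In~\eqref{eq:param}, let $\sum_l|\xi_l|<\infty$, $\sum_l|\gamma_l|<\infty$ and $\sup_l\|\bE^l\|<\infty$. Then for every $\bw^0$, the sequence $(\bw^l,\bu^l)$ in~\eqref{eq:net} converges to a pair $(\bw^*,\bu^*)$ with $\bw^*=T(\bw^*)$ and $\bu^*=U(\bw^*)$.
\end{theorem}
\begin{proof}
Given in Appendix~\ref{app:main}.
\end{proof}

The matrices need not be Toeplitz, $\bK$ need not be injective, and $T$ may have many fixed points. The proof also covers the blockwise (isotropic) shrinkage used in~\cite{wang} and in the appendix of~\cite{zhao}. Keeping track of the Lipschitz constant of $T$ gives a rate.

\begin{theorem}\label{thm:rate}
(Rate) In the setting of Theorem~\ref{thm:main}, put $\bM=\bar{\bD}^\tr\bar{\bD}+(\mu/\bar\beta)\bK^\tr\bK$, $\bG=\bar{\bD}\bM^{-1}\bar{\bD}^\tr$ and $\lambda=\|\bG\|$. There is a constant $\kappa$, independent of $l$, such that
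\begin{equation}\label{eq:rate}
\begin{split}
\|\bw^{l+1}-\bw^*\|\le{}&\lambda^{l+1}\|\bw^0-\bw^*\|\\
&+\kappa\sum_{i=0}^{l}\lambda^{l-i}\big(|\xi_i|+|\gamma_i|\big).
\end{split}
\end{equation}
Moreover $\lambda\le1$, and $\lambda<1$ if and only if $\bK$ is injective.
\end{theorem}
\begin{proof}
Given in Appendix~\ref{app:rate}.
\end{proof}

This estimate has the form of~\cite[Theorem~2]{zhao}, with $\kappa$ in place of the explicit coefficients stated there. We do not recover those coefficients, and Section~\ref{ssec:const} shows that they are not valid in general.

\subsection{Connections to Earlier Convergence Proofs}
Zhao {\it et al.}~\cite{zhao} follow the plan of Wang {\it et al.}~\cite{wang}. They take a fixed point of $T$, estimate how far each layer moves it, and apply a lemma of Combettes~\cite{combettes01} to show that its distance to the iterates converges. All limit points are then equidistant from it. To conclude that a limit point is fixed, this plan needs the equality cases of the nonexpansiveness inequalities for both half-steps, which are worked out in~\cite{wang}.

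The shortest alternative known to us regards~\eqref{eq:net} as an inexact Krasnosel'ski\u{\i}--Mann iteration; see Combettes~\cite{combettes04} and Liang {\it et al.}~\cite[Proposition~1 and Section~6]{liang}. Liu and Hu~\cite{liu} recently used averaged operators in this way to bound the residuals of an unrolled Douglas--Rachford method. Written out for DECUN, this route requires: 1) a coercivity argument that produces a fixed point; 2) firm nonexpansiveness of both half-steps; 3) the rule that their composition is averaged; and 4) a perturbed inequality for squared distances, summed to show that $\bw^l-T(\bw^l)\to\mathbf 0$. Steps~1 and~3 of our proof, a few lines each, replace these four ingredients, and plain nonexpansiveness is enough for the rest. Steps~2 and~4 have counterparts in both earlier routes.

Butnariu {\it et al.}~\cite{butnariu} show that convergence of nonexpansive iterations survives summable errors. Using their results here would still leave the convergence of exact HQS to be proved. Bai {\it et al.}~\cite{bai} analyze a continuous version of HQS through its energy, with constant parameters and with a minimizer obtained beforehand.

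Several ideas in our proof are classical. The nonexpansiveness of $T$ is from~\cite{wang}. Treating parameter changes as errors (Step~2) is as in~\cite{liang}, and the tail estimate in Step~4 is standard~\cite{combettes01}. Step~3 adapts the descent and invariance arguments of Zangwill~\cite{zangwill}, Meyer~\cite{meyer} and LaSalle~\cite{lasalle}. The energy need not decrease along~\eqref{eq:net}, so we minimize it over the limit points, a device also used for perturbed dynamical systems~\cite{benaim}. Our contribution is the bound in Step~1, which we have not seen elsewhere, and its combination with these ideas into a proof that needs no fixed point in advance.

\section{Validation on Two Examples}\label{sec:examples}
In both examples $\mu=\bar\beta=1$ and $\gamma_l=0$.

\subsection{The Limiting Null-Space Condition}\label{ssec:null}
Let $\bP=\frac12\bigl(\begin{smallmatrix}1&1\\1&1\end{smallmatrix}\bigr)$ and $\bQ=\mathbf I-\bP$, which are complementary circulant projections. Take $\bK=\bar{\bD}=\bP$, $\bE^l=\bQ$, $\xi_l=2^{-l}$, $\by=(4,4)^\tr$ and $\bw^0=(3,1)^\tr$. Every $\bD^l$ is invertible, so only the condition on $\bar{\bD}$ fails. If $\bw^l=(3,1)^\tr$, then~\eqref{eq:U} gives
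\[
\bu^l=\tfrac12\bP(\bw^l+\by)+2^l\bQ\bw^l=(3,3)^\tr+2^l(1,-1)^\tr .
\]
Hence $\bD^l\bu^l=(4,2)^\tr$ and $\bw^{l+1}=(3,1)^\tr$. The formula therefore holds for all $l$, and $\bu^l$ diverges.

\subsection{The Constant in the Rate}\label{ssec:const}
In dimension one take $\bK=\bar{\bD}=1$ and $\by=3$. Then $T(w)=s_1((w+3)/2)$, so $\bw^*=1$ and $\bu^*=2$. Let $\bw^0=1$, $\bE^l=-10$, $\xi_0=0.1$, and $\xi_l=0$ for $l\ge1$. Since $\bD^0=0$, we get $\bw^1=0$ and $\|\bw^1-\bw^*\|=1$. The bound in~\cite[Theorem~2]{zhao} is $3|\xi_0|\|\bu^*\|=0.6$. A valid constant has to account for the size of $\bE^l$.

\section{Conclusion}\label{sec:conclusion}
We have proved the convergence theorem for DECUN from the fact that each half-step minimizes the energy, together with elementary inequalities for projection and thresholding. The existence of a fixed point is a consequence of the proof. The bound on $\bw^l$ does not use~\eqref{eq:param}, so it also holds for unrolled HQS networks whose layers are learned independently.

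\appendices
\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
We first record one lemma for each half-step.

\begin{lemma}\label{lem:s}
For $\bx,\bx'\in\mathbb{R}^N$ and $\tau,\sigma>0$,
\begin{gather}
\|s_\tau(\bx)-s_\sigma(\bx')\|\le\|\bx-\bx'\|+\sqrt N\,|\tau-\sigma|,\label{eq:lip}\\
\|s_\tau(\bx)\|^2+2\tau\|s_\tau(\bx)\|_1\le\|\bx\|^2.\label{eq:shrink}
\end{gather}
\end{lemma}
\begin{proof}
The scalar $s_\tau(x)$ is continuous and piecewise linear in each of $x$ and $\tau$, with slopes in $\{0,\pm1\}$. This gives~\eqref{eq:lip}. If $t=s_\tau(x)$, then $t=0$ or $|x|=|t|+\tau$. In both cases $t^2+2\tau|t|\le x^2$, and summing over entries gives~\eqref{eq:shrink}.
\end{proof}

\begin{lemma}\label{lem:ls}
If $\bu=U_{\bD,\beta}(\bw)$ and $c=\mu/\beta$, then
\begin{equation}\label{eq:proj}
\|\bD\bu\|^2+c\|\bK\bu\|^2\le\|\bw\|^2+c\|\by\|^2 .
\end{equation}
Moreover $\|T(\bw)-T(\bw')\|\le\|\bw-\bw'\|$ for all $\bw,\bw'$.
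\end{lemma}
\begin{proof}
Since $\bu$ is the least-squares solution, $(\bD\bu,\sqrt c\,\bK\bu)$ is the orthogonal projection of $(\bw,\sqrt c\,\by)$ onto the subspace $\{(\bD\bv,\sqrt c\,\bK\bv):\bv\in\mathbb{R}^n\}$. This gives~\eqref{eq:proj}. By linearity, $U(\bw)-U(\bw')$ is the solution for the data $(\bw-\bw',\mathbf 0)$ in place of $(\bw,\by)$. So~\eqref{eq:proj} gives $\|\bar{\bD}U(\bw)-\bar{\bD}U(\bw')\|\le\|\bw-\bw'\|$, and~\eqref{eq:lip} gives the second claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Step 1: the sequence $\bw^l$ is bounded.} By~\eqref{eq:shrink} and~\eqref{eq:proj},
\[
\|\bw^{l+1}\|^2+\frac{2}{\beta^l}\|\bw^{l+1}\|_1\le\|\bD^l\bu^l\|^2\le\|\bw^l\|^2+\frac{\mu}{\beta^l}\|\by\|^2 .
\]
So either $\|\bw^{l+1}\|\le\|\bw^l\|$ or $\|\bw^{l+1}\|\le\|\bw^{l+1}\|_1\le\frac{\mu}{2}\|\by\|^2$. By induction,
\begin{equation}\label{eq:ball}
\|\bw^l\|\le R:=\max\Big\{\|\bw^0\|,\frac{\mu}{2}\|\by\|^2\Big\}\quad\text{for all }l.
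\end{equation}

\emph{Step 2: the errors $\epsilon_l=\|\bw^{l+1}-T(\bw^l)\|$ are summable.} Let $(\bD,\beta)$ range over a small closed ball about $(\bar{\bD},\bar\beta)$, and let $\|\bw\|\le R$. On this compact convex set, $1/\beta$ and $\bD\,U_{\bD,\beta}(\bw)$ are rational functions of $(\bD,\beta,\bw)$ without poles, by Assumption~\ref{assump}. They are therefore Lipschitz, and by~\eqref{eq:lip} so is $T_{\bD,\beta}(\bw)$. Since $\bw^{l+1}=T_{\bD^l,\beta^l}(\bw^l)$ and $\bE^l$ is bounded, there is a constant $\kappa$ such that, for all large $l$,
\begin{equation}\label{eq:eps}
\epsilon_l\le\kappa\big(|\xi_l|+|\gamma_l|\big).
\end{equation}

\emph{Step 3: a limit point of least energy is fixed.} The function $F(\bw)=\min_{\bu}J(\bu,\bw)=J(U(\bw),\bw)$ is continuous. By~\eqref{eq:ball}, the limit points of $\{\bw^l\}$ form a nonempty compact set. Let $\bw^*=\lim_i\bw^{l_i}$ minimize $F$ on this set, and put $\bu^*=U(\bw^*)$. As $\epsilon_l\to0$, the point $T(\bw^*)=\lim_i\bw^{l_i+1}$ is also a limit point. Hence
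\[
J(\bu^*,\bw^*)=F(\bw^*)\le F(T(\bw^*))\le J(\bu^*,T(\bw^*)).
\]
But $T(\bw^*)$ is the unique minimizer of $J(\bu^*,\cdot)$, so $\bw^*=T(\bw^*)$.

\emph{Step 4: this point is the limit.} By Lemma~\ref{lem:ls},
\begin{equation}\label{eq:step}
\begin{split}
\|\bw^{l+1}-\bw^*\|&\le\|T(\bw^l)-T(\bw^*)\|+\epsilon_l\\
&\le\|\bw^l-\bw^*\|+\epsilon_l .
\end{split}
\end{equation}
Therefore
\[
\sup_{l\ge l_i}\|\bw^l-\bw^*\|\le\|\bw^{l_i}-\bw^*\|+\sum_{k\ge l_i}\epsilon_k ,
\]
and the right side tends to $0$ as $i\to\infty$. So $\bw^l\to\bw^*$. Finally $\bu^l\to\bu^*$, because~\eqref{eq:U} is continuous at $(\bar{\bD},\bar\beta,\bw^*)$.
\end{proof}

\emph{Blockwise shrinkage.} Split $\bw$ into blocks. Read $|x|$ as the Euclidean norm of a block, $\sgn(x)$ as its direction, and $\|\bw\|_1$ as the sum of the block norms. Then $s_{1/\beta}(\bD\bu)$ is still the unique minimizer of~\eqref{eq:J} over $\bw$. The only line above that changes is the reason why $s_\tau$ is $1$-Lipschitz in $x$. For unit vectors $e,f$ and $a,b\ge0$ we have $|ae-bf|^2=(a-b)^2+ab\,|e-f|^2$. Shrinkage keeps $e$ and $f$, and increases neither $|a-b|$ nor $ab$.

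\section{Proof of Theorem~\ref{thm:rate}}\label{app:rate}
If $\xi_l=\gamma_l=0$ then $\epsilon_l=0$, so we may enlarge $\kappa$ until~\eqref{eq:eps} holds for every $l$. The affine map $\bar{\bD}U$ has linear part $\bG$, so $T$ is $\lambda$-Lipschitz by~\eqref{eq:lip}. The first line of~\eqref{eq:step} now gives
\[
\|\bw^{l+1}-\bw^*\|\le\lambda\|\bw^l-\bw^*\|+\kappa\big(|\xi_l|+|\gamma_l|\big),
\]
and~\eqref{eq:rate} follows by induction.

Choose a unit vector $\bw$ with $\|\bG\bw\|=\lambda$, and put $\bu=\bM^{-1}\bar{\bD}^\tr\bw$. Then~\eqref{eq:proj} with $\by=\mathbf 0$ reads $\lambda^2+(\mu/\bar\beta)\|\bK\bu\|^2\le1$. Thus $\lambda\le1$, and $\lambda=1$ forces $\bK\bu=\mathbf 0$ with $\bu\ne\mathbf 0$. Conversely, suppose $\bK\bv=\mathbf 0$ with $\bv\neq\mathbf 0$. Then $\bM\bv=\bar{\bD}^\tr\bar{\bD}\bv$, so $\bG\bar{\bD}\bv=\bar{\bD}\bv$. This vector is nonzero by Assumption~\ref{assump}, and hence $\lambda=1$.\hfill$\square$

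\end{document}
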